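# Short Proofs of Zilles's Theorems on Uniform Learning of Recursive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zilles showed that uniform learnability depends on how the learning problems are described. With well-chosen descriptions, one program solves all solvable problems. With arbitrary descriptions, no program learns all classes of at most two functions in the limit, whatever the hypothesis spaces. Nor does any program learn all singleton classes behaviourally correctly in an acceptable numbering.

We give short, self-contained proofs of all three statements at full strength. The positive one needs no characterization theorems. The two negative ones follow from one construction that mentions no learner and does not use the recursion theorem.

# 1 Introduction

Suppose a friend dictates an infinite sequence of numbers and asks you for a program that produces it. As a hint she gives you a computable list of programs. She promises that exactly one of them is total, and that this one produces the sequence. The hint determines the answer, and you may revise your guess as often as you like. Even so, no algorithm can guarantee that your guesses are eventually correct.

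This is a problem of *uniform* learning: a learner in the sense of Gold [Go67] also receives a description of the class containing its target. Jantke [Ja79] proved the impossibility above for learning in the limit. Zilles [Zi00, Zi01] showed that the obstacle lies in the descriptions. Her main result has three parts, numbered as follows in [Zi00].

- **Theorem 4.1.** Every collection of learnable classes is uniformly learnable from suitably chosen descriptions.
- **Theorem 5.6.** The descriptions of numberings with at most two total entries do not permit uniform learning in the limit, even with a free choice of hypothesis spaces.
- **Theorem 6.1.** The descriptions of numberings with exactly one total entry do not permit uniform behaviourally correct learning in an acceptable numbering.

Her proof of the first part has five cases. It relies on four characterization theorems quoted from the literature, a separate construction for total hypotheses, and the equality TOTAL = CONS-TOTAL. In Section 4 one observation replaces all of these: once the time of convergence is guessed, successful learning amounts to passing a list of semidecidable tests.

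For each negative part, Zilles makes the learner total, builds a numbering against it in stages, and uses the recursion theorem to give that numbering its own description. We fix one family of numberings before any learner is considered. The total functions in its $k$-th member begin with the value $k$, so *the description can be computed from the data* and tells the learner nothing. Each negative part then takes a few lines (Sections 5 and 6), with no fixed point and no conversion to total learners.

Several ingredients are borrowed. Extending a string until a learner errs or changes its mind is the classical argument of [Go67, Ba74, BB75]. Collecting the extensions in one entry of a numbering while cutting off superseded candidates is taken from [Zi00], as is storing a learner in a description. Tagging a diagonal function with the index of its opponent is a standard device; see [KS25] for a recent use. Counting the quantifiers in learning criteria is also well established [Br86, Be13]. The learner for BC\* is Harrington's [CS83]. What is offered here is the shorter route through these ideas. The comparison above is with [Zi00]. I know of no simpler proofs in later work such as [Zi01, Zi04, ZZ08], but have not checked those texts in full.

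# 2 Preliminaries

## 2.1 Notation

Let $\mathcal P^n$ be the set of partial recursive functions of $n$ variables, and $\mathcal R$ the set of total recursive functions of one variable. The signs $\downarrow$ and $\uparrow$ mean "defined" and "undefined". A *string* is a nonempty finite sequence $\sigma=(\sigma(0),\dots,\sigma(|\sigma|-1))$ of natural numbers, coded as a number. We write $f[n]$ for the string $(f(0),\dots,f(n))$, and $\sigma c^\infty$ for the function that begins with $\sigma$ and then has constant value $c$.

A *numbering* is a function $\psi\in\mathcal P^2$. Its *entries* are the functions $\psi_i=\psi(i,\cdot)$, counted with repetitions. Its *recursive core* is $\mathcal R_\psi=\{\psi_i\mid i\in\mathbb N\}\cap\mathcal R$.

Fix arbitrary acceptable numberings $\tau$ of $\mathcal P^1$ and $(\varphi^b)_{b\in\mathbb N}$ of $\mathcal P^2$. Acceptability gives the *s-m-n property* [Ro87]:

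- for each $\psi\in\mathcal P^2$ there is $g\in\mathcal R$ with $\tau_{g(i)}=\psi_i$ for all $i$;
- for each $\psi\in\mathcal P^3$ there is $d\in\mathcal R$ with $\varphi^{d(k)}=\psi(k,\cdot,\cdot)$ for all $k$.

The number $b$ is a *description* of the class $\mathcal R_b:=\mathcal R_{\varphi^b}$. Finally, $W_0,W_1,\dots$ is an effective list of all recursively enumerable (r.e.) sets of strings.

## 2.2 Inference Criteria

A *learner* is a partial recursive function $M$ on strings. It identifies $f\in\mathcal R$ with respect to a numbering $\psi$ if all hypotheses $h_n=M(f[n])$ are defined and satisfy the chosen criterion:

- **BC:** $\psi_{h_n}=f$ for all but finitely many $n$.
- **BC\*:** for all but finitely many $n$, $\psi_{h_n}$ agrees with $f$ on all but finitely many arguments.
- **EX:** BC holds and $(h_n)$ is eventually constant.
- **CONS:** EX holds and $\psi_{h_n}(y)=f(y)$ whenever $y\le n$.
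- **TOTAL:** EX holds and every $\psi_{h_n}$ is total.
- **CONS-TOTAL:** both CONS and TOTAL hold.
- **EX$_r$** ($r\in\mathbb N$): EX holds, the hypotheses may begin with a block of signs "?", and after that block they are numbers and change at most $r$ times.

Each criterion $I$ also denotes the collection of classes $U\subseteq\mathcal R$ whose members are all $I$-identified by one learner with respect to one numbering. Translating the hypotheses by $g$ shows that this numbering can always be taken to be $\tau$.

# 3 The Model of Uniform Learning

The following definition is from [Zi00].

**Definition 3.1** *Let $I\subseteq I'$ be criteria. A set $B\subseteq\mathbb N$ belongs to $\mathrm{suit}(I,I')$ if there is a partial recursive $S$ such that, for every $b\in B$,*

1. *$\mathcal R_b\in I$, and*
2. *$S(b,\cdot)$ $I'$-identifies $\mathcal R_b$ with respect to some numbering, which may depend on $b$.*

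*A collection $J$ of classes belongs to $\mathrm{uni}(I,I')$ if there is such a $B$ for which every $U\in J$ is contained in some $\mathcal R_b$ with $b\in B$. We write $\mathrm{suit}_\tau$ and $\mathrm{uni}_\tau$ if the numbering in condition 2 must be $\tau$.*

The negative results concern the description sets

$$B_1=\{b\mid \varphi^b\text{ has exactly one total entry}\},\qquad B_2=\{b\mid \varphi^b\text{ has at most two total entries}\}.$$

# 4 Uniform Learning with a Free Choice of Descriptions

**Theorem 4.1** ([Zi00, Theorem 4.1]) *For all criteria $I\subseteq I'$,*
$$\mathrm{uni}(I,I')=\mathrm{uni}_\tau(I,I')=\{J\mid J\subseteq I\}.$$

The work lies in the following lemma of Zilles, for which we give a direct proof.

**Lemma 4.2** *For every criterion $I$ and every $U\in I$ there is a numbering $\psi$ with $U\subseteq\mathcal R_\psi\in I$.*

**Proof of Lemma 4.2:** Suppose first that $I\ne\mathrm{BC}^*$, and let $M$ $I$-identify $U$ with respect to $\tau$. Given $e$, write $h_n=M(\tau_e[n])$. By definition, $\tau_e$ is total and $I$-identified by $M$ if and only if, for some $m$, the applicable tests below succeed for all $n$ and $y$.

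| Criteria | Test |
|---|---|
| all | $\tau_e[n]\downarrow$ and $h_n\downarrow$; if $n\ge m$, then $\tau_{h_n}(y)\downarrow=\tau_e(y)\downarrow$ |
| all but BC | if $n\ge m$, then $h_n\downarrow=h_m\downarrow$ |
| CONS, CONS-TOTAL | if $y\le n$, then $\tau_{h_n}(y)\downarrow=\tau_e(y)\downarrow$ |
| TOTAL, CONS-TOTAL | $\tau_{h_n}(y)\downarrow$ |
| EX$_r$ | $h_0,\dots,h_n$ are defined and obey the rules on "?" and on changes |

Let $A(e,m,x)$ say that the applicable tests succeed for the pair $(n,y)$ coded by $x$. This relation is r.e., so

$$\psi_{\langle e,m\rangle}(x):=\begin{cases}\tau_e(x)&\text{if }A(e,m,x),\\ \uparrow&\text{otherwise}\end{cases}$$

defines a numbering. The entry $\psi_{\langle e,m\rangle}$ is total exactly when $A(e,m,x)$ holds for all $x$, and then it equals $\tau_e$. Hence $\mathcal R_\psi$ is precisely the class of recursive functions that $M$ $I$-identifies with respect to $\tau$. Thus $U\subseteq\mathcal R_\psi\in I$.

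For $I=\mathrm{BC}^*$ take $\psi=\tau$. We recall Harrington's proof that $\mathcal R\in\mathrm{BC}^*$. On $f[n]$, output a $\tau$-index of the following program:

> On input $x$, find the least $i\le x$ such that, for each $y\le n$, $\tau_i(y)$ halts within $x$ steps with value $f(y)$. If there is one, compute $\tau_i(x)$.

Let $e$ be the least index of $f$. For all large $n$, each $\tau_i$ with $i<e$ is undefined or differs from $f$ at some $y\le n$. For each such $n$, the program selects $i=e$ on all sufficiently large $x$.

*qed Lemma 4.2*

The remaining step is Zilles's coding argument.

**Proof of Theorem 4.1:** Since $I$ is closed under subclasses, $J\in\mathrm{uni}(I,I')$ implies $J\subseteq I$. Also $\mathrm{uni}_\tau(I,I')\subseteq\mathrm{uni}(I,I')$.

Now let $J\subseteq I$, and let $M_0,M_1,\dots$ list all learners effectively. For $U\in J$ take $\psi$ from Lemma 4.2. As $\mathcal R_\psi\in I\subseteq I'$, some $M_l$ $I'$-identifies $\mathcal R_\psi$ with respect to $\tau$. Insert at the front of $\psi$ a new entry that has value $l$ at $0$ and is undefined elsewhere. This does not change the core. Let $b_U$ be a description of the resulting numbering. Then $B=\{b_U\mid U\in J\}$ and $S(b,\sigma)=M_{\varphi^b_0(0)}(\sigma)$ witness $J\in\mathrm{uni}_\tau(I,I')$.

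*qed Theorem 4.1*

# 5 Uniform Learning from Prescribed Descriptions

**Theorem 5.1** ([Zi00, Theorem 5.6]) $B_2\notin\mathrm{suit}(\mathrm{EX},\mathrm{EX})$.

The next lemma is the only construction needed for the two negative results.

**Lemma 5.2** *Let $t\in\{1,2\}$. There is a recursive function $d:\mathbb N\to B_t$ such that, for every $k$, all functions in $\mathcal R_{d(k)}$ begin with the value $k$, and one of the following holds:*

*(a) some $f\in\mathcal R_{d(k)}$ has infinitely many initial segments in $W_k$;*

*(b) $\mathcal R_{d(k)}=\{\alpha c^\infty\mid c<t\}$ for a string $\alpha$ with no proper extension in $W_k$.*

**Proof of Lemma 5.2:** Put $\alpha_0=(k)$. If $\alpha_n$ is defined, let $\alpha_{n+1}$ be its first proper extension in the enumeration of $W_k$, provided there is one. Note that $|\alpha_n|>n$. By the s-m-n property there is $d\in\mathcal R$ such that, for $n\in\mathbb N$ and $c<t$,

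$$\varphi^{d(k)}_0(x)=\alpha_x(x),$$

$$\varphi^{d(k)}_{1+tn+c}(x)=\begin{cases}(\alpha_nc^\infty)(x)&\text{if }\alpha_n\downarrow\text{ and no proper extension of }\alpha_n\text{ enters }W_k\text{ within }x\text{ steps},\\ \uparrow&\text{otherwise.}\end{cases}$$

Entry $0$ is total exactly when the chain $\alpha_0,\alpha_1,\dots$ is infinite. Entry $1+tn+c$ is total exactly when the chain ends with $\alpha_n$. So an infinite chain yields one total entry, namely $\bigcup_n\alpha_n$, and (a) holds. A chain ending with $\alpha$ yields the $t$ total entries $\alpha c^\infty$, and (b) holds.

*qed Lemma 5.2*

**Proof of Theorem 5.1:** Take $d$ from Lemma 5.2 with $t=2$, and suppose that $S$ witnesses $B_2\in\mathrm{suit}(\mathrm{EX},\mathrm{EX})$. Define an ordinary learner by

$$M(\sigma):=S\bigl(d(\sigma(0)),\sigma\bigr).\tag{$*$}$$

For every $k$, the functions in $\mathcal R_{d(k)}$ begin with $k$, so $M$ behaves on them exactly as $S(d(k),\cdot)$ does. Hence $M$ EX-identifies each $\mathcal R_{d(k)}$ with respect to some numbering.

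The strings at which $M$ changes its mind form an r.e. set. Choose $k$ with

$$W_k=\{\sigma a\mid a\in\mathbb N,\ M(\sigma)\downarrow\ne M(\sigma a)\downarrow\}.$$

In case (a), $M$ changes its mind infinitely often on a member of $\mathcal R_{d(k)}$. In case (b), $M$ converges to the same hypothesis $M(\alpha)$ on the two different members $\alpha0^\infty$ and $\alpha1^\infty$. Either is a contradiction, whatever the numbering.

*qed Theorem 5.1*

# 6 Uniform Learning with a Prescribed Hypothesis Space

When the meaning of the hypotheses is fixed, we can enumerate wrong predictions in place of mind changes. One total entry then suffices.

**Theorem 6.1** ([Zi00, Theorem 6.1]) *For every acceptable numbering $\tau$, $B_1\notin\mathrm{suit}_\tau(\mathrm{BC},\mathrm{BC})$.*

**Proof:** Take $d$ from Lemma 5.2 with $t=1$, and suppose that $S$ witnesses $B_1\in\mathrm{suit}_\tau(\mathrm{BC},\mathrm{BC})$. As before, the learner $M$ defined by $(*)$ BC-identifies each $\mathcal R_{d(k)}$ with respect to $\tau$. Choose $k$ with

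$$W_k=\{\sigma a\mid a\in\mathbb N,\ M(\sigma)\downarrow,\ \tau_{M(\sigma)}(|\sigma|)\downarrow\ne a\},$$

and let $f$ be the only member of $\mathcal R_{d(k)}$.

In case (a), infinitely many hypotheses of $M$ on $f$ are wrong, a contradiction. In case (b), $f=\alpha0^\infty$, and $\tau_{M(\sigma)}=f$ for some $\sigma=\alpha0^j$. Then $\tau_{M(\sigma)}(|\sigma|)=0$, so $\sigma1$ is a proper extension of $\alpha$ in $W_k$, again a contradiction.

*qed Theorem 6.1*

**Remark** The proofs of Theorems 5.1 and 6.1 use $S$ only on the descriptions $d(k)$. Each theorem therefore already holds for the range of the corresponding $d$, an explicit r.e. set that depends on neither $S$ nor $\tau$.
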